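# Direct Proofs that the SymCAT and SymCurtain Inequalities Define Facets of the STS Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas, Carr, Fischetti and Simonetti obtained two classes of facets of the symmetric traveling salesman polytope on $2n$ nodes by lifting facets of the asymmetric polytope. These are the symCAT inequalities ($n\ge4$ even) and the symCurtain inequalities (cycle length $4\kappa<n$, $\kappa\ge2$). We give short, self-contained proofs that both classes are valid and facet-defining, using neither lifting nor any result on the asymmetric polytope. Modulo the degree equations, each inequality just says that no tour contains one given edge set and avoids another. For symCurtains, the proof also covers every even cycle length of at least four and every maximal noncrossing family of chords between odd nodes, provided that some node lies off the cycle.

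## 1 Introduction

The *Symmetric Traveling Salesman Problem* asks for a cheapest Hamilton cycle, or *tour*, of a complete undirected graph. For a node set $Y$, the convex hull of the incidence vectors of the tours is the polytope $STS(Y)$. Its points satisfy the *degree equations* $x(\delta(v))=2$, $v\in Y$, where $\delta(v)$ is the set of edges at $v$ and $x(F)=\sum_{e\in F}x_e$. The directed analogue of $STS(Y)$ is the ATS polytope.

Split each node $i$ of $V=\{1,\dots,n\}$ into two nodes $i^+\in V^+$ and $i^-\in V^-$, joined by a *twin edge*, and read the arc $(i,j)$ as the edge $i^+j^-$. This identifies the ATS polytope with a face of $STS(V^+\cup V^-)$. Balas and Fischetti [3] proposed lifting facets of this face to the whole polytope. Balas, Carr, Fischetti and Simonetti [2] developed the method and proved that it yields two classes of facets, the *symCAT* and *symCurtain* inequalities (Theorems 1, 3, 4 and 5 of [2]). Our goal is a simpler proof of this result.

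The proof in [2] has several layers. It starts from the theorems that odd CAT inequalities [1] and curtain inequalities [3] define facets of the ATS polytope. The coefficients of edges inside $V^+$ and inside $V^-$ are lifted sequentially, and a tree of 2-interchanges certifies that they are maximal. A further theorem, on cloning coefficients, deals with the twin edges. Validity comes from a Chvátal rounding involving a comb inequality for symCATs, and from a reduction to the directed curtain inequality for symCurtains.

We need none of these results. Our main observation is that, modulo the degree equations, both inequalities have the form
$$\sum_{e\in M}(1-x_e)+x(Z)\ge1 .$$
Validity then follows from a count of edges in one case and of regions in the other. In the facet proof, each edge of $M\cup Z$ is settled by a single tour, independently of all the others, so there is no lifting order to find. The remaining edges are settled by comparing explicit tours.

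Several ingredients are borrowed. The validity proof for symCurtains in [2] already adds degree constraints to upper bounds; we use such a sum as an exact identity, for both classes and for the facet property as well. Determining all equations satisfied by the tight tours, often through 2-interchanges, is the standard indirect method for facet proofs. Setting all weights at one node to zero is the idea of the Hamiltonian path approach of Queyranne and Wang [6]. Noncrossing chords occur in the analysis of lifted cycle inequalities in [3]. Inequalities that express the absence of a tour from a graph are familiar from the hypohamiltonian inequalities studied by Grötschel [5].

Section 2 gives a facet criterion for inequalities of the above form. Section 3 applies it to symCATs, and Section 4 to symCurtains.

## 2 Exploiting the degree equations

Let $M$ and $Z$ be disjoint edge sets of the complete graph on $Y$, with $|Z|\ge2$. Call all other edges *free*. A *defect* of a tour is an edge of $M$ that it omits or an edge of $Z$ that it uses. The number of defects is
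$$\operatorname{def}(x)=\sum_{e\in M}(1-x_e)+x(Z).$$
Given $W\subseteq Y$, define
$$\alpha_e=|e\cap W|+\begin{cases}1&\text{if } e\in M,\\-1&\text{if } e\in Z,\\0&\text{if } e\text{ is free.}\end{cases}\tag{1}$$
The degree equations of the nodes in $W$ give $\alpha x=2|W|+|M|-\operatorname{def}(x)$. On $STS(Y)$, therefore,
$$\alpha x\le2|W|+|M|-1\tag{2}$$
is the same inequality as $\operatorname{def}(x)\ge1$. It is valid exactly when every tour has a defect.

An *$e$-tour* is a tour whose only defect is $e$. Let $f$ assign real weights to the free edges, and let the weight of a tour be the total weight of its free edges. We call $f$ *balanced* if, for each $e\in M\cup Z$, all $e$-tours have the same weight. A *shift* at a node adds a constant to the weights of all free edges at that node. Two $e$-tours have the same non-free edges, and hence equally many free edges at each node. So shifts preserve balance.

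**Lemma 1** *If (2) is valid, then it defines a facet of $STS(Y)$ provided that*

(a) *there is an $e$-tour for every $e\in M\cup Z$, and*

(b) *every balanced weighting can be shifted to zero.*

**Proof:** The face defined by (2) is nonempty by (a). It is proper because some tour uses two edges of $Z$. Let $hx=h_0$ hold on this face. The restriction of $h$ to the free edges is balanced. By (b), after adding multiples of the degree equations, we may assume that it is zero.

Put $\lambda=h_0-h(M)$. Evaluating $h$ on an $e$-tour gives $h_e=\lambda$ for $e\in Z$ and $h_e=-\lambda$ for $e\in M$. The equation thus reads $\lambda\operatorname{def}(x)=\lambda$. Hence the affine hull of the face is given by the degree equations and one more equation, and the face is a facet. $\square$

Below, tours are written as cyclic sequences of nodes, the last node being joined to the first.

## 3 SymCAT Inequalities

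Let $n\ge4$ be even. The *symCAT inequality* on $V^+\cup V^-$ is
$$\alpha x\le\tfrac{3n}{2}+1,\tag{3}$$
where $1^+1^-$ has coefficient 2 and the following edges have coefficient 1:

- the other twin edges, and the edges $1^+2^-$ and $2^+1^-$;
- the edges $i^+j^-$ with $i\in\{1,3,\dots,n-1\}$, $j\in\{1\}\cup\{4,6,\dots,n\}$ and $i\ne j$;
- the edges $i^-j^-$ with distinct $i,j\in\{1\}\cup\{2,4,\dots,n\}$.

All other coefficients are 0. As noted in [2], the case $n=4$ is the *new1* inequality of [4].

### 3.1 Rewriting the inequality

Put $m=n/2-1\ge1$ and rename the nodes:
$$a_0=2^+,\qquad z=2^-,\qquad y=1^+,\qquad b_0=1^-,$$
$$a_i=(2i+2)^+,\quad b_i=(2i+2)^-,\quad c_i=(2i+1)^+,\quad d_i=(2i+1)^-\qquad(1\le i\le m).$$
With $i,k$ ranging over $0,\dots,m$ and $j$ over $1,\dots,m$, let
$$W=\{b_0,\dots,b_m\},\qquad M=\{a_0z,\ zy,\ yb_0\}\cup\{c_jd_j\},\qquad Z=\{b_ib_k,\ b_ia_k: i\ne k\}\cup\{b_id_j\}.$$
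The free edges at $b_i$ thus go to $a_i$, to $z$, to every $c_j$ and, if $i\ne0$, to $y$. Formula (1) gives exactly the coefficients of (3), and $2|W|+|M|-1=3m+4=3n/2+1$. So (3) has the form (2).

### 3.2 Proof of validity

**Theorem 1** *For even $n\ge4$, inequality (3) is valid for $STS(V^+\cup V^-)$.*

**Proof:** A tour without defects has no edge inside $W$, so it has $2m+2$ edges leaving $W$. It contains the path $a_0zyb_0$ and hence not the edge $a_0b_0$. So exactly one of the edges leaving $W$ ends in $\{a_0,z,y\}$. For $j\ge1$, at most one ends at $a_j$, namely $b_ja_j$. At most one ends at $c_j$, because $c_jd_j$ is used, and none ends at $d_j$. The total is at most $2m+1$, a contradiction. $\square$

### 3.3 Proof of the facet property

**Theorem 2** *For even $n\ge4$, inequality (3) defines a facet of $STS(V^+\cup V^-)$.*

**Proof:** We apply Lemma 1. Let $P_0$ be the path $a_0zyb_0$, let $P_i=a_ib_i$ for $i\ge1$, and let $\overline{P_i}$ be $P_i$ reversed. A *strand* is a path $P_ic_jd_j$. In a tour, the symbol $*$ stands for all nodes not otherwise listed (possibly none), arranged as consecutive strands. We always place $*$ between nodes outside $W$, where it creates no defect. We write $a,b$ for any $a_i,b_i$ with $i\ge1$, and $c,d$ for any $c_j,d_j$. Primes denote a second such pair.

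*Condition (a).* The following are $e$-tours.

| $e$ | tour |
|---|---|
| $a_0z$ | $a_0\,b_0\,y\,z\,*$ |
| $zy$ | $y\,b_0\,a_0\,z\,*$ |
| $yb_0$ | $a\,b\,y\,z\,a_0\,b_0\,c\,d\,*$ |
| $cd$ | $a\,b\,c\,b_0\,y\,z\,a_0\,d\,*$ |
| $b_ib_k$ | $P_i\,\overline{P_k}\,c\,d\,*$ |
| $b_ia_k$ | $P_i\,P_k\,c\,d\,*$ |
| $b_id$ | $P_i\,d\,c\,\overline{P_k}\,*$, for any $k\ne i$ |

*Condition (b).* Let $f$ be balanced. We compare $zy$-tours only. Let $X=\{a_i,b_i,c_i,d_i:i\ge1\}$, and call a cycle on $X$ a *ring* if it consists of $m$ strands, each traversed in either direction. The free edges that occur in rings are the edges $a_ib_i$, the edges $b_ic_j$, and all edges among the nodes $a_i,d_j$ ($i,j\ge1$). They form a connected graph on $X$.

Replacing a free edge $uv$ of a ring by the path $S=y\,b_0\,a_0\,z$, inserted in either direction, gives a $zy$-tour. Comparing the two directions yields
$$f(yu)-f(zu)=f(yv)-f(zv).$$
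This difference is therefore constant on $X$. By shifts at $z$ and on $X$, we make $f(yu)=f(zu)=0$ for all $u\in X$.

Comparing the possible positions of $S$ in a ring now shows that all free edges of the ring have the same weight. This weight is $\tau=f(a_1b_1)$, since every ring contains $a_1b_1$. Shift by $-\tau/2$ on $X$ and by $\tau/2$ at $y$ and $z$. Then shift at $b_0$ and $a_0$ to make $f(b_0z)=f(a_0b_0)=0$.

The tours just considered now have weight 0, and hence so do all $zy$-tours. The next table lists the remaining free edges. Each lies on a $zy$-tour whose other free edges have weight 0, by the above or by an earlier row.

| edge | $zy$-tour |
|---|---|
| $ac$ | $S\,b\,a\,c\,d\,*$ |
| $cd'$ (if $m\ge2$) | $S\,b\,a\,d\,c\,d'\,c'\,b'\,a'\,*$ |
| $cc'$ (if $m\ge2$) | $S\,b\,a\,d\,c\,c'\,d'*a'\,b'$ |
| $a_0u$, $u\in X\setminus W$ | $y\,b_0\,z\,a_0$, then from $u$ to $v$ along a ring with a free edge $uv$ removed |
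| $b_0c$ | $d\,c\,b_0\,y\,b\,a*z\,a_0$ |
| $a_0y$ | $a\,b\,z\,a_0\,y\,b_0\,c\,d\,*$ |

Thus $f=0$. $\square$

## 4 SymCurtain Inequalities

Let $N\ge4$ be even, and let $\Gamma$ be the cycle $1^-1^+2^-2^+\cdots N^-N^+$, drawn as a convex polygon. Indices on $\Gamma$ are taken modulo $N$. Let $Y$ consist of the nodes of $\Gamma$ and one or more further nodes, and fix a node $q$ off $\Gamma$. Put
$$W=\{i^-,i^+:\ 1\le i\le N,\ i\text{ odd}\},\qquad U=Y\setminus W.$$
The other nodes of $\Gamma$ form the *even pairs* $D_i=\{i^-,i^+\}$, $i$ even. Each $w\in W$ is next to one even pair $D(w)$ on $\Gamma$, namely $D(i^+)=D_{i+1}$ and $D(i^-)=D_{i-1}$.

A *chord* is an edge $i^+j^-$ inside $W$ with $i\ne j$. Two chords *cross* if their four ends are distinct and alternate around $\Gamma$. Let $L$ be an inclusion-maximal family of pairwise noncrossing chords. We consider the inequality
$$\alpha x\le3N-1,\qquad
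\alpha_e=\begin{cases}
3&\text{if $e$ is a twin edge inside $W$,}\\
2&\text{if } e\in L,\\
1&\text{if $e$ is any other edge inside $W$,}\\
1&\text{if $e$ is the twin edge of an even pair,}\\
1&\text{if $e$ joins some $w\in W$ to $D(w)$,}\\
0&\text{otherwise.}
\end{cases}\tag{4}$$

The *symCurtain inequality* of [2] is the case $Y=V^+\cup V^-$, $N=4\kappa<n$, $\kappa\ge2$ and
$$L=\{i^+(i+2)^-: i\text{ odd}\}\ \cup\ \{i^+(2-i)^-: i\text{ odd},\ i\ne1,\,2\kappa+1\}.\tag{5}$$
These two sets correspond to the arc sets $C_1$ and $L_1$ of [2]. (The list following (10) in [2] gives the lifted coefficients. The edges $i^+j^-$ with $i\neq j$ inherit theirs from the curtain inequality (9) there.)

The family (5) is indeed maximal noncrossing. Together with the twin edges inside $W$, it forms a ladder with rails
$$1^+,\,3^-,\,3^+,\dots,(2\kappa+1)^-\qquad\text{and}\qquad1^-,\,(N-1)^+,\,(N-1)^-,\dots,(2\kappa+1)^+.$$
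A further chord crossing none of (5) would be a diagonal of a square of the ladder. But these diagonals join nodes of equal sign.

### 4.1 Rewriting the inequality

Let $M$ consist of the $N$ twin edges of $\Gamma$. Let $Z$ consist of all edges meeting $W$, except those in $M\cup L$ and those joining a node $w\in W$ to $D(w)$. The free edges are then the edges inside $U$ that are not in $M$, the edges from each $w\in W$ to $D(w)$, and the chords in $L$. Formula (1) gives the coefficients of (4), and $2|W|+|M|-1=3N-1$. So (4) has the form (2).

We write $[u,v]$ for the path from $u$ to $v$ along $\Gamma$ in the forward direction.

### 4.2 Proof of validity

**Theorem 3** *Let $N\ge4$ be even, let $L$ be maximal noncrossing, and let $Y$ contain a node off $\Gamma$. Then (4) is valid for $STS(Y)$.*

**Proof:** Suppose that a tour $H$ has no defect. At each node of $\Gamma$ it uses the twin edge and exactly one other edge. Thus $K=H\cap L$ is a matching, each $w\in W$ not covered by $K$ is joined to a node of $D(w)$, and no two such $w$ are joined to the same node. Exchanging the two names within an even pair changes neither $M$ nor $Z$. We may therefore assume that $H$ contains every edge of $\Gamma$, except for the two edges $i^+(i+1)^-$ and $(j-1)^+j^-$ for each chord $i^+j^-\in K$.

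The chords of $K$ cut the polygon into $|K|+1$ regions, and each edge of $\Gamma$ borders just one of them. Since $K$ is a matching, the two missing edges for $i^+j^-$ border the same region: the one that adjoins this chord on the side of $[i^+,j^-]$. So at most $|K|$ regions have a missing edge, and the boundary of some region is a cycle contained in $H$. This cycle avoids $q$, a contradiction. $\square$

### 4.3 Proof of the facet property

**Theorem 4** *Under the assumptions of Theorem 3, inequality (4) defines a facet of $STS(Y)$. In particular, for $\kappa\ge2$ and $n>4\kappa$, the symCurtain inequality defines a facet of $STS(V^+\cup V^-)$.*

**Proof:** We apply Lemma 1. The chords $i^+(i+2)^-$ cross no chord, so they belong to $L$. With the twin edges inside $W$ they form a cycle $\Delta$ on $W$. For an even pair $\{s,t\}$, let $P$ be $\Delta$ without the chord that bypasses this pair, traversed in either direction. The ends of $P$ are the two nodes $w$ with $D(w)=\{s,t\}$.

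A *piece* is an even pair, viewed as a one-edge path, or a single node off $\Gamma$. The symbol $*$ now stands for all pieces not otherwise listed, in any order and directions. In particular, it includes $q$.

*Condition (a).* There are five kinds of edges $e\in M\cup Z$.

1. If $e=st$ is the twin edge of an even pair, take $s\,P\,t\,*$.

2. If $e=i^+i^-$ with $i$ odd, take the path $\Delta-e$, extend it by $D_{i+1}$ at $i^+$ and by $D_{i-1}$ at $i^-$, and append $*$.

3. If $e=wu$ with $w\in W$ and $u\in U\setminus D(w)$, let $D(w)=\{s,t\}$. Take $P\,s\,t\,*$, with $P$ starting at $w$ and $*$ ending at $u$.

4. If $e=i^+j^+$ lies inside $W$, join the paths $[(j+1)^-,i^+]$ and $[(i+1)^-,j^+]$ by $e$, and append $*$. For $e=i^-j^-$, do the same with $[i^-,(j-1)^+]$ and $[j^-,(i-1)^+]$.

5. If $e$ is a chord outside $L$, then by maximality it crosses a chord of $L$. The two chords can be written $h^+j^-$ and $i^+k^-$, with $h^+,i^+,j^-,k^-$ in this order around $\Gamma$. Take
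$$[(h+1)^-,i^+]\ \ [k^-,h^+]\ \ [j^-,(k-1)^+]\ \ [(i+1)^-,(j-1)^+]\ \ *.$$

In each case $e$ is the only defect.

*Condition (b).* Let $f$ be balanced. We treat the three kinds of free edges in turn.

First fix an even pair $\{s,t\}$, and regard $sPt$ as a piece in place of $st$. Every cyclic arrangement of the pieces is an $st$-tour, and the free edges inside $U$ are exactly those that join ends of different pieces. Shift so that $f(qu)=0$ for all $u\in U\setminus\{q\}$. If $uv$ and $uv'$ are distinct free edges inside $U\setminus\{q\}$, then some arrangement contains the stretch $u\,v\cdots v'\,q$, where $v\cdots v'$ consists of one or two pieces. Reversing $v\cdots v'$ gives $f(uv)=f(uv')$. The free edges inside $U\setminus\{q\}$ form a connected graph, so they have a common weight $\tau$. Shifting by $-\tau/2$ on $U\setminus\{q\}$ and by $\tau/2$ at $q$ makes $f$ vanish inside $U$.

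Next let $w\in W$ and $D(w)=\{s,t\}$. Take $P$ ending at $w$ and $*$ ending at $q$. The tours $P\,s\,t\,*$ and $P\,t\,s\,*$ have the same single defect, so $f(ws)=f(wt)$. A shift at $w$ makes both weights 0.

Finally let $i^+j^-\in L$. The tours
$$[(j+1)^+,i^+]\ \ [j^-,(j+1)^-]\ \ [(i+1)^-,(j-1)^+]\ \ *\qquad\text{and}\qquad[(j+1)^+,(j+1)^-]\ \ *$$
both have the twin edge of $D_{j+1}$ as their only defect. Their weights are $f(i^+j^-)$ and $0$, respectively. Thus $f=0$. $\square$
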